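\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\qedsymbol}{$\diamond$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Q}{\mathcal{Q}}

\title{On the Limits of Ergodicity for Quantized Recursions\\ Driven by Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A countable Markov chain with an accessible state has at most one invariant probability measure. We ask whether this survives when the independent noise driving the chain is replaced by a real stationary Gaussian sequence. We consider recursions that read their input through interval quantizers with a bounded number of cells, have a state that is accessible under white noise, and recover from an input of amplitude $u$ in $O(\log^q u)$ steps. For $q>2$, uniqueness holds for all such recursions and all Gaussian sources with covariance $O(k^{-\eta})$ if and only if $\eta\ge (q-2)/(2q-2)$. For $1\le q\le2$, every $\eta>0$ suffices. When polynomial recovery times are allowed, a source with polynomially decaying covariance gives uniqueness for all such recursions if and only if its spectrum is not a Beurling--Carleson set. The counterexamples are adaptive quantizers with three step size updates.
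\end{abstract}

\section{Introduction}

Let $\{X_k,\ k\in\Z\}$ be a real stationary Gaussian sequence with covariance $r_k$, and let it drive the recursion
\begin{equation}\label{rec}
S_{k+1}=F(X_k,S_k)
\end{equation}
on a countable set $\St$. We ask when the limit
\begin{equation}\label{avg}
\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}f(X_k,S_k)
\end{equation}
is a constant that does not depend on $S_0$, for every bounded measurable $f$. For the recursions studied here, this amounts to uniqueness of the invariant measure.

When the $X_k$ are independent, $\{S_k\}$ is a Markov chain, and it is enough that one state can be reached from all others. This is checked by exhibiting input words that steer the state. An ergodic Gaussian source visits every open set of finite words, so one may expect the same check to work for it.

The question arises in feedback quantization, notably for $\Delta$-Modulation \cite{Gersho} and the adaptive quantizer of Goodman and Gersho \cite{GG}. Kieffer and Dunham \cite{KD} proved convergence of time averages for such schemes with stationary inputs. Y\"uksel \cite{Yuksel} obtained invariant measures for (\ref{rec}) from tightness, and studied their uniqueness through accessible points. His Gaussian application \cite[Theorem 4.2]{Yuksel} assumes a \emph{non-deterministic} source, so that a steering word keeps a positive probability given the past. Hairer's uniqueness criterion for Gaussian noise \cite{Hairer} requires the reciprocal of the spectral density to be integrable, and Varvenne \cite{Varvenne} treats moving averages of white noise. These hypotheses exclude every band-limited source and every source with a singular spectral measure. Singular spectra are allowed in the theory of Gaussian cocycles (see \cite{DL}), but there the increments are linear in the source.

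We determine how far non-determinism can be relaxed among sources with polynomially decaying covariance. The answer depends on how quickly the recursion recovers from an overload. Let $\Q_q$ be the class of quantized recursions with an accessible state that recover from an input of amplitude $u$ in $O(\log^q u)$ steps, and let $\Q_\infty$ allow polynomial recovery times (Section \ref{sec:setup} gives the definitions). Put
\begin{equation}\label{etaq}
\eta_q=0\quad(1\le q\le 2),\qquad \eta_q=\frac{q-2}{2q-2}\quad(2<q<\infty),\qquad \eta_\infty=\frac12 .
\end{equation}
We prove that, for $\eta>0$,
\begin{quote}
\emph{every recursion in $\Q_q$ has a unique invariant measure under every Gaussian source with $r_k=O(k^{-\eta})$ if and only if $\eta\ge\eta_q$.}
\end{quote}
In particular, accessibility and tightness do not imply ergodicity, even for a mixing Gaussian source. The exponent comes from a criterion for an individual source with polynomially decaying covariance: uniqueness fails somewhere in $\Q_q$ exactly when a nonzero analytic function of a corresponding smoothness vanishes on the spectrum.

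Such a function gives a prediction formula with rapidly decreasing coefficients. We construct a quantizer whose state bounds all past samples, and through the formula also the next sample. One of its transitions is then never used in the stationary regime, and the state space falls apart. Prediction with certainty from a growth bound also appears in Borichev, Sodin and Weiss \cite[Lemma 3]{BSW}. Their bound is two-sided, whereas a recursion knows only the past.

The converse takes more work. A duality argument supplies events similar to the renovating events of \cite{BF}, but these do not settle the matter when trajectories cannot be merged. In that case we show that a second invariant measure would be destroyed by an arbitrarily small resampling of the source. This is in the spirit of the noise sensitivity of parity \cite{BKS}. The facts on zero sets that we use are classical \cite{Carleson,Hruscev}, as is the existence of singular measures with fast Fourier decay \cite{Salem}. We include proofs of the versions needed for (\ref{etaq}).

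Section \ref{sec:setup} describes the model and its invariant measures. Section \ref{sec:example} constructs the counterexample, Section \ref{sec:unique} proves the converse, and Section \ref{sec:exponent} computes the exponent. Applications follow in Section \ref{sec:appl}. The Appendix collects background results.

\section{Stochastic stability of quantized recursions}\label{sec:setup}

\subsection{The model}

Throughout, $X$ is an ergodic stationary real Gaussian sequence with mean zero and variance one. Its law on $\R^\Z$ is $\pi$, and $(Tx)_k=x_{k+1}$. Write $r_k=\int_\T z^k\,\mu(dz)$, where $\T$ is the unit circle. The \emph{spectrum} $\Lambda$ is the closed support of $\mu$. It is invariant under complex conjugation. Ergodicity means that $\mu$ has no atoms, and it holds whenever $r_k\to0$. It implies that $\Lambda$ has no isolated points, that any finitely many coordinates have a positive joint density, and that every $T^p$, $p\ge1$, is ergodic. The letters $c,C$ denote positive constants that may change from line to line.

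\begin{assumption}\label{a1}
$\St$ is a uniformly discrete subset of a finite-dimensional normed space. For some $M$, each map $F(\cdot,s):\R\to\St$ has at most $M$ discontinuities.
\end{assumption}

We call these discontinuities \emph{thresholds}. For a word $v\in\R^n$, let $\Phi_v:\St\to\St$ be the map obtained by running (\ref{rec}) with input $v$. A word is \emph{generic} if none of its letters is a threshold of any state. Almost every word is generic. For a finite set $B$, the restriction of $\Phi_v$ to $B$ is constant as $v$ ranges over a neighbourhood of any generic word.

\begin{assumption}\label{a2}
There is $s_*\in\St$ such that, for every $s$, some generic word $v$ has $\Phi_v(s)=s_*$.
\end{assumption}

Equivalently, $s_*$ is accessible when the input is white Gaussian noise.

\begin{definition}
For $1\le q\le\infty$, the class $\Q_q$ consists of the recursions that satisfy Assumptions \ref{a1} and \ref{a2} and the drift condition
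\begin{equation}\label{drift}
|F(x,s)|\le\max\{|s|-1,\ \psi(|x|)\},\qquad x\in\R,\ s\in\St,
\end{equation}
where, for some $C$, $\psi(u)=C\log^q(e+u)$ if $q<\infty$, and $\psi(u)=C(1+u)^C$ if $q=\infty$.
\end{definition}

The classes increase with $q$. We always take $C$ so large that $\psi(0)\ge\min_{\St}|s|$.

An \emph{invariant measure} is a probability measure on $\R^\Z\times\St$ with first marginal $\pi$ that is preserved by $(x,s)\mapsto(Tx,F(x_0,s))$. Those for which the law of $s$ given $x$ depends only on $x_{(-\infty,0]}$ correspond to the invariant probability measures of the chain $(X_{(-\infty,k]},S_k)$ in \cite{Hairer,Yuksel}. All measures that we construct are of this kind, so our results hold under either definition.

\subsection{The invariant measures}

Fix $F\in\Q_q$ and let
\[
R(x)=\sup_{j\ge1}\{\psi(|x_{-j}|)-j+1\},\qquad B(x)=\{s\in\St:|s|\le R(x)\}.
\]
Then $R<\infty$ almost surely, and $R(Tx)=\max\{R(x)-1,\psi(|x_0|)\}$. By (\ref{drift}), $F(x_0,B(x))\subset B(Tx)$. Whenever $R(x)<\infty$, the finite nonempty sets $A_n(x)=\Phi_{x_{[-n,0)}}(B(T^{-n}x))$ therefore decrease in $n$. Let $A(x)$ be their eventual value. It depends only on $x_{(-\infty,0)}$, and
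\begin{equation}\label{equiv}
F(x_0,A(x))=A(Tx)\qquad\text{whenever }R(x)<\infty .
\end{equation}
The following reduction to finitely many trajectories is of a standard type; compare \cite{KD,Lisek}.

\begin{lemma}\label{attr}
The cardinality of $A(x)$ is almost surely constant, and almost surely every trajectory satisfies $S_k\in A(T^kX)$ for all large $k$. The measure $\bar P$ under which $x\sim\pi$ and $s$ is uniform on $A(x)$ is invariant. If $\bar P$ is ergodic, it is the only invariant measure, and (\ref{avg}) equals $\int f(x_0,s)\,d\bar P$ almost surely for every $S_0$.
\end{lemma}

\begin{proof}
By (\ref{equiv}), $|A(Tx)|\le|A(x)|$, so $|A|$ is constant by ergodicity. Hence (\ref{equiv}) is almost surely a bijection, and $\bar P$ is invariant.

Induction gives $|S_k|\le\max\{|S_0|-k,R(T^kX)\}$. Thus $S_{k_0}\in B(T^{k_0}X)$ for $k_0=\lceil|S_0|\rceil$, and
\[
P(S_k\notin A(T^kX))\le P(A_{k-k_0}(X)\ne A(X))\to0 .
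\]
A trajectory that enters $A$ stays in it, so almost surely all trajectories end up in $A$. Consequently every invariant measure is carried by $\{s\in A(x)\}$, and is absolutely continuous with respect to $\bar P$. The remaining claims follow from the ergodic theorem.
\end{proof}

The bound on $|S_k|$ also gives the tightness condition \cite[(1.7)]{Yuksel}.

\subsection{Thin spectra}

For $b>0$, consider the increasing, submultiplicative weight
\begin{equation}\label{weight}
w(t)=\exp(bt^{1/q})\quad(q<\infty),\qquad w(t)=(1+t)^b\quad(q=\infty).
\end{equation}

\begin{definition}
The spectrum $\Lambda$ is \emph{$q$-thin} if some nonzero power series $\sum_{j\ge0}c_jz^j$, with $\sum_j|c_j|w(j)<\infty$ for some $b>0$, vanishes on $\Lambda$.
\end{definition}

Let $\rho(z)$ be the distance from $z$ to $\Lambda$. The set $\Lambda$ is a \emph{Beurling--Carleson set} if $\int_\T\log\rho(z)\,|dz|>-\infty$. Such a set is the boundary zero set of an analytic function on the disc that is smooth up to the boundary \cite{Carleson,TW}, so it is $\infty$-thin. Conversely, a series as in the definition is H\"older continuous, and the logarithm of its modulus is integrable on $\T$. Thus $\Lambda$ is $\infty$-thin if and only if it is a Beurling--Carleson set.

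\section{An adaptive quantizer with several invariant measures}\label{sec:example}

\begin{theorem}\label{thm:example}
Suppose that $\Lambda$ is $q$-thin. For every integer $h\ge2$ there is a recursion in $\Q_q$, with four thresholds per state, that has at least $h$ mutually singular invariant measures.
\end{theorem}

\begin{proof}
Take a series that vanishes on $\Lambda$, and its weight $w$. Since $\Lambda$ is invariant under conjugation, we may take the coefficients to be real. Dividing by the first nonzero term, we bring the series to the form $1-\sum_{j\ge1}c_jz^j$. Its norm in $L^2(\mu)$ is zero, so
\begin{equation}\label{predict}
X_k=\sum_{j\ge1}c_jX_{k-j}\quad\text{a.s.},\qquad K:=1+\sum_{j\ge1}|c_j|w(j)<\infty .
\end{equation}

Let $\St=h^{-1}\Z_+$. In state $s$ the quantizer has range $w(s)$. Let $\tau(s)$ be the least positive integer with $w(s+\tau(s))\ge Kw(s)$, and define
\begin{equation}\label{machine}
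F(x,s)=\begin{cases}
s-1_{\{s\ge1\}}, & |x|\le w(s),\\
s+\tau(s), & w(s)<|x|\le Kw(s),\\
s+\tau(s)+1/h, & |x|>Kw(s).
\end{cases}
\end{equation}
In the last two cases, $w(s+\tau(s)-1)<K|x|$, so $F(x,s)\le w^{-1}(K|x|)+2$. This gives (\ref{drift}). The state $0$ is accessible: use the third update until $s$ is an integer, and then use the first. Hence $F\in\Q_q$.

For $0\le i<h$, let
\[
\mathcal C_i=\{(x,s):\ s\in i/h+\Z,\ \ |x_{-j}|\le w(s+j)\text{ for all }j\ge1\}.
\]
Suppose that $(x,s)\in\mathcal C_i$ and that $x$ satisfies (\ref{predict}). Then
\[
|x_0|\le\sum_{j\ge1}|c_j|\,w(s)w(j)\le Kw(s),
\]
so the third update is not used, and $s'=F(x_0,s)$ lies in $i/h+\Z$. Both remaining updates give $|x_0|\le w(s'+1)$. Since $s'\ge s-1$, also $|x_{-j}|\le w(s'+j+1)$ for $j\ge1$. Therefore $(Tx,s')\in\mathcal C_i$.

Almost surely $|x_{-j}|\le w(j)$ for all but finitely many $j$, so $(x,s)\in\mathcal C_i$ for all large $s\in i/h+\Z$. The trajectory from such a state remains in $\mathcal C_i$ and enters $A$, by Lemma \ref{attr}. Hence $\bar P(\mathcal C_i)>0$. The measures $\bar P(\,\cdot\mid\mathcal C_i)$ are mutually singular and preserved by the dynamics. Their first marginals are stationary and absolutely continuous with respect to $\pi$, and so equal $\pi$.
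\end{proof}

\section{Ergodicity when the spectrum is not thin}\label{sec:unique}

\begin{theorem}\label{thm:unique}
Suppose that $\Lambda$ is not $q$-thin and that $r_k=O(k^{-\eta})$ for some $\eta>0$. Then every recursion in $\Q_q$ has exactly one invariant measure, and the limit (\ref{avg}) is almost surely a constant independent of $S_0$.
\end{theorem}

The proof occupies this section. Fix $F\in\Q_q$. We may assume $\eta<1$. Choose $b$ in (\ref{weight}) so small that
\[
L(a):=\sup_{j\ge1}\{\psi(aw(j))-j+1\}<\infty\qquad\text{for every }a>0 .
\]
With the constant $C$ of $\psi$, it suffices that $Cb^q<1$ if $q<\infty$, and $Cb<1$ if $q=\infty$. The quantity $\|x\|_w=\sup_{j\ge1}|x_{-j}|/w(j)$ is almost surely finite, and $\|x\|_w\le a$ implies $R(x)\le L(a)$.

\subsection{Prescribing the input after a moderate past}

\begin{lemma}\label{support}
There is $a>1$ with the following property. For every $n$ and $D$ there is $\kappa>0$ such that
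\[
P(\|X\|_w\le a,\ X_{[0,n)}\in O)\ge\kappa\,\mathrm{Leb}(O)\qquad\text{for all Borel }O\subset[-D,D]^n .
\]
\end{lemma}

\begin{proof}
Let $H$ be the Cameron--Martin space of $X$. It consists of the bounded sequences $g_k=E[ZX_k]$, where $Z$ is in the closed linear span of the $X_k$. We claim that
\[
g\mapsto\big(g_{[0,n)},\,(g_{-j}/w(j))_{j\ge1}\big)
\]
maps $H$ onto a dense subspace of $\R^n\times c_0$. Otherwise, by the Hahn--Banach theorem, there are $\alpha_k$, $k<n$, not all zero, such that $\sum_{j\ge1}|\alpha_{-j}|w(j)<\infty$ and $\sum_k\alpha_kg_k=0$ on $H$. Then $\sum_k\alpha_kX_k=0$, so the continuous function $\sum_{k<n}\alpha_kz^{n-1-k}$ vanishes on $\Lambda$. This would make $\Lambda$ $q$-thin.

Choose $a$ with $P(\|X\|_w\le a-1)>0$. Enlarge $D$ so that
\[
G=\{\|X\|_w\le a-1,\ |X_{[0,n)}|_\infty\le D\}
\]
has positive probability. Approximate the points $(e_i,0)$ of $\R^n\times c_0$, and correct the first component by a matrix close to the identity. This gives a linear map $v\mapsto g^v\in H$ with $g^v_{[0,n)}=v$, and with $\|g^v\|_w\le1$ for $|v|_\infty\le2D$. The corresponding variables $Z^v$ are linear in $v$. We may therefore shrink $G$, keeping $P(G)>0$, so that they are uniformly bounded on $G$ for these $v$. By the Cameron--Martin formula (\ref{CM}),
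\[
P(\|X\|_w\le a,\ X_{[0,n)}\in O)\ge c\,P(G\cap\{X_{[0,n)}+v\in O\}),\qquad |v|_\infty\le2D .
\]
The integral of the right side over $v$ is $cP(G)\,\mathrm{Leb}(O)$.
\end{proof}

Let $\St_*$ be the set of states that generic words reach from $s_*$. Under generic words it is closed and irreducible. Let $p$ be its period. Each generic letter moves a cyclic class of $\St_*$ into the next one.

Put $B^*=\{s:|s|\le L(3a)\}$. Choose a generic word $\xi$, of length $n\ge1$ say, for which $A^*=\Phi_\xi(B^*)$ has the least possible cardinality. Then \emph{every generic word acts injectively on $A^*$}. By extending $\xi$ so as to steer the points into $\St_*$ one at a time, we may assume $A^*\subset\St_*$. Choose $\theta>0$ with $\Phi_v=\Phi_\xi$ on $B^*$ whenever $|v-\xi|_\infty\le3\theta$, and set
\[
\Gamma(x)=\max\big\{a^{-1}\|T^{-n}x\|_w,\ \theta^{-1}|x_{[-n,0)}-\xi|_\infty\big\}.
\]
If $\Gamma(x)\le3$, then $B(T^{-n}x)\subset B^*$. So, for every sequence $x$,
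\begin{equation}\label{mark}
\Gamma(x)\le3\quad\Longrightarrow\quad A(x)\subset A^* .
\end{equation}
Call $k$ a \emph{marker} of $x$ if $\Gamma(T^kx)\le2$. Lemma \ref{support} gives $P(\Gamma(X)\le1)>0$, so almost surely there are markers arbitrarily far in the past.

The trajectories started in $A^*$ almost surely stay distinct and enter $A$. Hence $|A(X)|\ge|A^*|$, and $A(T^kX)=A^*$ at every marker, almost surely. In particular, $A(X)$ is almost surely a generic image of $A^*$. It lies in $\St_*$, and every generic word acts injectively on it.

\subsection{A word that is sensitive to perturbations}

Suppose from now on, for a contradiction, that $\bar P$ is not ergodic. Then there are measurable sets $U(x)$ with
\begin{equation}\label{U}
\emptyset\ne U(x)\subsetneq A(x),\qquad F(x_0,U(x))=U(Tx)\qquad\text{a.s.}
\end{equation}
The number of points of $U(x)$ in a given cyclic class is $T^p$-invariant. It is therefore constant, and by (\ref{U}) it is the same for all classes. So $U(x)$ meets every class, and likewise $A(x)\setminus U(x)$ does.

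Call $V\subset A^*$ \emph{splitting} if $V$ and $A^*\setminus V$ meet a common cyclic class. We have shown that $U(T^kX)$ is almost surely splitting at every marker $k$.

\begin{lemma}\label{test}
There is a word $y\in\R^m$, for some $m\ge1$, with the following properties. For generic $v$ near $y$, $\Phi_v$ permutes $A^*$. If also $v_j\ne y_j$ for all $j$, this permutation depends only on the signs of the $v_j-y_j$. For each splitting $V$, two of the sign patterns give different sets $\Phi_v(V)$.
\end{lemma}

\begin{proof}
Only finitely many states can be reached from $A^*$ in a given number of steps. So near any word, the restriction of $\Phi_v$ to $A^*$ depends only on the sign pattern.

Fix a splitting $V$, with $s\in V$ and $s'\in A^*\setminus V$ in the same cyclic class. There are generic words $v^1,v^2$ of equal length with $\Phi_{v^1}(s)=\Phi_{v^2}(s')$. Let $O$ be a bounded open cube containing both. By (\ref{drift}), a sufficiently long generic word $o$ with letters in $(-1,1)$ satisfies $\Phi_{vo}(A^*)\subset B^*$ for all $v\in O$. Then $\Phi_{vo\xi}$ permutes $A^*$ for every generic $v\in O$.

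The point $\Phi_{v^1o\xi}(s)=\Phi_{v^2o\xi}(s')$ belongs to $\Phi_{v^1o\xi}(V)$ and not to $\Phi_{v^2o\xi}(V)$. Thus $v\mapsto\Phi_{vo\xi}(V)$ is not constant on the generic words of $O$. These are dense and $O$ is connected. Hence there is $v^0\in O$ such that the map is non-constant on the generic words of every neighbourhood of $v^0$. The word $y^V=v^0o\xi$ has the required properties for the single set $V$.

List the splitting sets as $V_1,V_2,\dots$, and build $y$ by concatenation. At stage $i$, let $V_i'$ be the image of $V_i$ under the words near the current prefix that have all signs positive. This set is splitting, and we append $y^{V_i'}$. Varying the signs in the new factor changes the image of $V_i$. Later factors act by permutations, so they preserve the difference.
\end{proof}

\subsection{The structure of a long sample}

For small $\epsilon>0$, put
\[
N=\lceil\epsilon^{-m}\rceil,\qquad \ell=\lceil\epsilon^{-1/2}\rceil,\qquad \delta=2\epsilon\log N,\qquad J=2m+1 .
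\]
Let $\Theta$ be the set of thresholds of the states with $|s|\le\psi(2\log N)$. By Assumption \ref{a1}, $|\Theta|\le(\log N)^C$. A time $k\in[0,N)$ is \emph{critical} for $x$ if $x_k$ is within $\delta$ of $\Theta$. A \emph{cluster} is a maximal set of critical times whose consecutive gaps are at most $\ell$.

We shall use the following fact.
\begin{equation}\label{nondeg}
\parbox{0.84\textwidth}{For each $j$, the covariance matrices of $j$ distinct coordinates of $X$ have eigenvalues bounded away from zero, uniformly in the choice of coordinates.}
\end{equation}
Indeed, any sequence of $j$-tuples has a subsequence that splits into groups of fixed shape whose mutual distances tend to infinity. As $r_k\to0$, the covariance matrices converge along it to a block diagonal, positive definite matrix.

\begin{lemma}\label{good}
Let $\mathcal G_\epsilon$ be the set of $x$ with the following properties.
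\begin{itemize}
\item[(a)] $R(x)\le\psi(2\log N)$, and $|x_k|\le\log N$ for $0\le k<N$.
\item[(b)] Any $\ell$ consecutive times in $[0,N]$ include a marker.
\item[(c)] Every cluster has fewer than $J$ elements, and none meets $[N-\ell,N)$.
\item[(d)] Some marker $k\in[0,N-m]$ has $|x_{[k,k+m)}-y|_\infty\le\epsilon$, and no critical time outside $[k,k+m)$ is within distance $\ell$ of this interval.
\end{itemize}
Then $\liminf_{\epsilon\to0}\pi(\mathcal G_\epsilon)>0$.
\end{lemma}

\begin{proof}
We show that (a), (b) and (c) have probability tending to one, and that (d) has probability bounded below. For (a) this is clear.

For (b), let $\ell'=\lceil\ell^{\eta/2}\rceil$. Define $\Gamma'$ like $\Gamma$, but restrict the supremum in $\|\cdot\|_w$ to $j\le\ell'$. The probability that $\Gamma(X)>\max\{\Gamma'(X),1\}$ is at most $\sum_{j>\ell'}P(|X_0|>w(j))=o(1/N)$. Consider
\[
W=\sum_{k=0}^{\ell-1}\big(2-\Gamma'(T^kX)\big)^+,\qquad EW\ge\ell\,P(\Gamma(X)\le1).
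\]
Each summand is $C$-Lipschitz for the supremum norm on a window of $n+\ell'$ coordinates. By the Cauchy--Schwarz inequality, $W$ is $C\sqrt{\ell\ell'}$-Lipschitz for the Euclidean norm. It involves at most $2\ell$ consecutive coordinates, whose covariance matrix has norm at most $\sum_{|k|\le2\ell}|r_k|\le C\ell^{1-\eta}$. Gaussian concentration (\ref{conc}) gives
\[
P(W=0)\le\exp(-c\ell^\eta/\ell')=o(1/N).
\]
A union bound over the times in $[0,N]$ proves the claim for (b).

For (c), a cluster with $J$ or more elements puts $J$ critical times in an interval of length $J\ell$. By (\ref{nondeg}), the joint densities of $J$ coordinates are uniformly bounded. So this event has probability at most
\[
CN(\ell\delta|\Theta|)^J\le C\epsilon^{1/2}(\log N)^C\to0 .
\]
A critical time in $[N-\ell,N)$ has probability at most $C\ell\delta|\Theta|\to0$.

For (d), let $G_k$ be the event that (d) holds with a given $k$. Apply Lemma \ref{support} to a box around the word $\xi y$, and use (\ref{nondeg}) to exclude the other critical times. For small $\epsilon$ this gives
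\[
P(G_k)\ge c\epsilon^m-C\epsilon^m\ell\delta|\Theta|\ge c\epsilon^m/2 .
\]
By (\ref{nondeg}), also $P(G_k)\le C\epsilon^m$, and $P(G_k\cap G_{k'})\le C\epsilon^{2m}$ if $|k-k'|\ge m$. Thus the number of multiples $k$ of $m$ for which $G_k$ occurs has mean bounded below and second moment bounded above. It is positive with probability bounded below.
\end{proof}

\subsection{Resampling the source}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $Y$ have law $\pi$, and put $x^t=\sqrt{1-t^2}\,x+tY$. Probabilities below refer to $Y$, with $x$ fixed. Define
\[
\mathcal F_t=\big\{\Phi_{x^t_{[0,N)}}(U(x))\ne U(T^Nx)\big\},\qquad
e_\epsilon(x)=\sup_{t\in\mathbb Q\cap(0,\epsilon]}P(\mathcal F_t).
\]
We show that $\int e_\epsilon\,d\pi\to0$, and that $e_\epsilon\ge c$ almost everywhere on $\mathcal G_\epsilon$ for small $\epsilon$. This contradicts Lemma \ref{good}.

\emph{(i) The upper bound.} Let $\omega_\epsilon(x)$ be the supremum of $P(U(x^t)\ne U(x))$ over rational $t\in(0,\epsilon]$. The function $U$ takes countably many values. Theorem \ref{stein}, applied to the indicators of its level sets, shows that $\omega_\epsilon\to0$ almost everywhere. If $x\sim\pi$, then $x^t\sim\pi$. So for almost every $x$ and every rational $t$, (\ref{U}) holds almost surely along the orbit of $x^t$. On $\mathcal F_t$ we must then have $U(x^t)\ne U(x)$ or $U(T^Nx^t)\ne U(T^Nx)$. Therefore $e_\epsilon(x)\le\omega_\epsilon(x)+\omega_\epsilon(T^Nx)$, and $\int e_\epsilon\,d\pi\le2\int\omega_\epsilon\,d\pi\to0$.

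\emph{(ii) One permutation for each cluster.} Fix a generic $x\in\mathcal G_\epsilon$ that has all the almost sure properties established above, and let $I_1<\dots<I_h$ be its clusters. By (b) and (c), there are markers $\sigma_1<\dots<\sigma_h\le N$ with $I_i\subset[\sigma_{i-1},\sigma_i)$, where $\sigma_0=0$.

Call $x'$ \emph{admissible} if it is generic, agrees with $x$ outside $[0,N)$, and is within $\delta$ of $x$ on $[0,N)$. For such $x'$ we have $A(x')=A(x)$ and, when $\epsilon$ is small, $\Gamma(T^{\sigma_i}x')\le3$ for $i\ge1$. Generic words are injective on $A(x)$. So (\ref{equiv}) and (\ref{mark}) give
\[
A(T^{\sigma_i}x')=A^*=A(T^{\sigma_i}x),\qquad 1\le i\le h .
\]
We can therefore define permutations of $A(x)$ by
\[
\gamma_i=\big(\Phi_{x_{[0,\sigma_i)}}|_{A(x)}\big)^{-1}\circ\Phi_{x'_{[\sigma_{i-1},\sigma_i)}}\circ\Phi_{x_{[0,\sigma_{i-1})}} .
\]
By (a), the states in $A(T^kx')$, $0\le k\le N$, have norm at most $\psi(2\log N)$. At a non-critical time $k$, the letters $x_k$ and $x'_k$ act on them in the same way. Hence $\gamma_i$ depends on $x'$ only through its coordinates in $I_i$, and it is the identity if these are unchanged. Moreover,
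\begin{equation}\label{product}
\Phi_{x'_{[0,N)}}=\Phi_{x_{[0,N)}}\circ\gamma_h\circ\dots\circ\gamma_1\qquad\text{on }A(x).
\end{equation}

For $0<t\le\epsilon$ and $k\in[0,N)$, the bound $|Y_k|\le\log N$ implies $|x^t_k-x_k|\le\delta$. Let $D_i(t)$ be the event that this bound holds for all $k\in I_i$ and that the permutation $\gamma_i$ computed from $x^t$ satisfies $\gamma_i(U(x))\ne U(x)$. Put
\[
\lambda(t)=\sum_iP(D_i(t)).
\]
The event $D_i(t)$ depends on fewer than $J$ coordinates of $Y$, and confines them to $[-\log N,\log N]$. Covariances between different clusters are $O(\ell^{-\eta})$. By (\ref{nondeg}), on this range the joint density of the coordinates in two clusters is $1+O(\ell^{-\eta}\log^2N)$ times the product of the two marginal densities. For small $\epsilon$, uniformly in $x$ and $t$,
\begin{equation}\label{pairs}
P(D_i(t)\cap D_j(t))\le2P(D_i(t))P(D_j(t)),\qquad i\ne j .
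\end{equation}

\emph{(iii) Some cluster can move $U(x)$.} Take $k$ from (d). The set $V=U(T^kx)$ is splitting, and $A(T^kx)=A(T^{k+m}x)=A^*$. By Lemma \ref{test}, there is a sign pattern $(\iota_j)_{0\le j<m}$ that sends $V$ to a subset of $A^*$ other than $U(T^{k+m}x)$. For small $\epsilon$,
\[
|x^\epsilon_{k+j}-y_j-\epsilon Y_{k+j}|\le2\epsilon,\qquad 0\le j<m .
\]
So $x^\epsilon_{[k,k+m)}$ is near $y$ and has this sign pattern on the event that $2<\iota_jY_{k+j}<3$ for all $j$. This event has probability at least some $\kappa_1\in(0,1/4)$ that does not depend on $x$ or $\epsilon$.

On this event, apply (\ref{product}) to the sequence $x'$ that equals $x^\epsilon$ on $[k,k+m)$ and $x$ elsewhere. The left side does not send $U(x)$ to $U(T^Nx)$. By (d), at most one cluster $I_i$ meets $[k,k+m)$, and it is contained in that interval. All other permutations are the identity. So this cluster exists, and $D_i(\epsilon)$ occurs. We conclude that $\lambda(\epsilon)\ge\kappa_1$.

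\emph{(iv) Choosing the noise level.} The function $\lambda$ is continuous on $(0,\epsilon]$, since the density of $x^t_{[0,N)}$ is continuous in $t$. It tends to $0$ as $t\to0$, since $x$ is generic. Choose a rational $t\in(0,\epsilon)$, depending on $x$, with $\kappa_1/2<\lambda(t)<\kappa_1$. By (\ref{pairs}), exactly one of the events $D_i(t)$ occurs with probability at least
\[
\lambda(t)-2\lambda(t)^2\ge\kappa_1/4 .
\]
If exactly one factor in a product of permutations moves a set, then the product moves it. Hence (\ref{product}) gives, for small $\epsilon$,
\[
e_\epsilon(x)\ge P(\mathcal F_t)\ge\kappa_1/4-NP(|Y_0|>\log N)\ge\kappa_1/8 .
\]
This is the required contradiction. Thus $\bar P$ is ergodic, and Lemma \ref{attr} completes the proof.
\end{proof}

\begin{remark}\label{merge}
Suppose that any two states in the same cyclic class of $\St_*$ can be merged by a generic word. Then $A^*$ has no splitting subset, and the contradiction is reached before Lemma \ref{test}. For such recursions, Theorem \ref{thm:unique} holds for every ergodic Gaussian source whose spectrum is not $q$-thin, with no assumption on the decay of $r_k$.
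\end{remark}

\section{The critical exponent}\label{sec:exponent}

\begin{theorem}\label{thm:exponent}
Let $1\le q\le\infty$ and $\eta>0$, and let $\eta_q$ be given by (\ref{etaq}).
\begin{itemize}
\item[(i)] If $\eta\ge\eta_q$, then every recursion in $\Q_q$ has exactly one invariant measure under every Gaussian source with $r_k=O(k^{-\eta})$.
\item[(ii)] If $\eta<\eta_q$, there is a Gaussian source with $r_k=O(k^{-\eta})$ under which, for every $h$, some recursion in $\Q_q$ has at least $h$ mutually singular invariant measures.
\end{itemize}
\end{theorem}

\begin{proof}
For $1<q<\infty$, write $\beta=1/(q-1)$. Then $\eta_q=(1-\beta)/2$ for $2\le q<\infty$.

\emph{(i)} By Theorem \ref{thm:unique}, it suffices to show that $\Lambda$ is not $q$-thin. Since the classes increase with $q$, we may assume $q\ge2$.

Suppose first that $q<\infty$, and that $f=\sum c_jz^j$ shows $\Lambda$ to be $q$-thin. The $n$th derivative of $t\mapsto f(e^{it})$ is bounded by $\sum_j|c_j|j^n\le(Cn^q)^n$. All these derivatives vanish on $\Lambda$, because it has no isolated points. Taylor's formula gives $|f|\le(Cn^{q-1}\rho)^n$ on $\T$ for every $n\ge1$. Optimizing in $n$, we get $\log|f|\le C-c\rho^{-\beta}$. As $f$ is bounded, analytic and nonzero, $\log|f|$ is integrable on $\T$. Hence
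\begin{equation}\label{necessary}
\int_\T\rho^{-\beta}\,|dz|<\infty .
\end{equation}
For $q=2$ this is impossible, since $\beta=1$ and $\Lambda\ne\emptyset$.

For $2<q\le\infty$, we may take $\eta=\eta_q$. Let $\Lambda_t=\{z\in\T:\rho(z)\le t\}$. The convolution of $\mu$ with the uniform distribution on a centred arc of length $2t$ has a density carried by $\Lambda_t$. The Cauchy--Schwarz inequality and Parseval's identity give, for small $t$,
\[
\frac1{\mathrm{Leb}(\Lambda_t)}\le C\sum_kr_k^2\min\{1,(kt)^{-2}\}\le
\begin{cases}Ct^{-\beta},&q<\infty,\\ C\log(1/t),&q=\infty.\end{cases}
\]
If $q<\infty$, then $\int_0^1\mathrm{Leb}(\Lambda_t)\,t^{-\beta-1}dt=\infty$, which contradicts (\ref{necessary}). If $q=\infty$, then $\int_0^1\mathrm{Leb}(\Lambda_t)\,t^{-1}dt=\infty$, so $\Lambda$ is not a Beurling--Carleson set.

\emph{(ii)} Since $\eta_q\to\eta_\infty$ and the classes increase, we may assume $2<q<\infty$. Lemma \ref{salem} gives $d\in(2\eta,1-\beta)$ and a symmetric probability measure $\mu$ with Fourier coefficients $O(|k|^{-\eta})$, such that
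\begin{equation}\label{lower}
\mu\{\zeta':|\zeta'-\zeta|\le t\}\ge ct^d\qquad(\zeta\in\Lambda,\ 0<t\le2).
\end{equation}
Let $X$ have spectral measure $\mu$. By Theorem \ref{thm:example}, it suffices to show that $\Lambda$ is $q$-thin. For $|z|<1$, define with the principal branch
\[
G(z)=\int(1-z\bar\zeta)^{-(d+\beta)}\,\mu(d\zeta),\qquad f(z)=e^{-G(z)}=\sum_{j\ge0}c_jz^j .
\]
As $d+\beta<1$, we can choose $\tau\in(0,1)$ with $(d+\beta)(\pi/2+\arcsin\tau)<\pi/2$. Let $|z|<1$, $|z'-z|\le\tau\rho(z)$ and $\zeta\in\Lambda$. Then $(1-z'\bar\zeta)/(1-z\bar\zeta)$ is within $\tau$ of $1$. So $G$ extends analytically to these $z'$, and there the real part of the integrand is at least $c|z-\zeta|^{-(d+\beta)}$. By (\ref{lower}), the points with $|z-\zeta|\le2\rho(z)$ have mass at least $c\rho(z)^d$. Therefore
\begin{equation}\label{small}
|f(z')|\le\exp(-c\rho(z)^{-\beta}).
\end{equation}
Cauchy's estimate now gives, for $|z|<1$ and $n\ge1$,
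\[
|f^{(n)}(z)|\le n!\,(\tau\rho(z))^{-n}\exp(-c\rho(z)^{-\beta})\le n!\,(Cn^{q-1})^n .
\]
Hence $\binom jn|c_j|\le(Cn^{q-1})^n$, and $|c_j|\le(Cn^q/j)^n$ for $1\le n\le j$. Taking $n=\lfloor(j/(eC))^{1/q}\rfloor$ yields $|c_j|\le C\exp(-cj^{1/q})$. So $f$ is continuous on the closed disc, and it vanishes on $\Lambda$ by (\ref{small}). Thus $\Lambda$ is $q$-thin.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{$\Delta$-Modulation}

With unit step, the modulator is $F(x,s)=s+1$ for $x\ge s$ and $F(x,s)=s-1$ otherwise, on $\St=\Z$. It satisfies $|F(x,s)|\le\max\{|s|-1,|x|+1\}$. A constant input in $(0,1)$ leads every state to $0$, and merges any two states of equal parity. So the modulator is in $\Q_\infty$. By Remark \ref{merge}, it has a unique invariant measure under every ergodic Gaussian source whose spectrum is not a Beurling--Carleson set. This includes every source with a spectral density, in particular the band-limited ones. The continuity condition of \cite[Theorem 4.1]{Yuksel} is not needed for these sources.

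\subsection{Adaptive and finite-state quantizers}

Consider the Goodman--Gersho update with a smallest bin size,
\[
\Delta_{k+1}=\max\{\Delta_{\min},\ \Delta_kQ(|X_k|/\Delta_k)\},\qquad \Delta_k=\Delta_{\min}\gamma^{S_k},\quad S_k\in\Z_+ .
\]
Here $\gamma>1$, and $Q$ is non-decreasing, takes finitely many values in $\gamma^\Z$, and is less than $1$ near $0$. A positive $S_k$ can fail to decrease only when $\Delta_k\le C|X_k|$, and small inputs lead to the state $0$. So the recursion is in $\Q_1$. So is every finite-state recursion that satisfies Assumptions \ref{a1} and \ref{a2}. By Theorem \ref{thm:exponent}, all these schemes have a unique invariant measure under every Gaussian source with polynomially decaying covariance, deterministic or not. The scheme without a smallest bin size, considered in \cite[Theorem 4.2]{Yuksel}, does not satisfy (\ref{drift}) and is not covered.

In these terms, (\ref{machine}) shows the effect of a finer ladder of bin sizes. If the ladder $\gamma^s$ is replaced by $\exp(bs^\alpha)$ with any $0<\alpha<1/2$ and a suitable $b$, an adaptive quantizer with an accessible state can fail to be ergodic under a mixing Gaussian source.

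\begin{remark}
Outside the Gaussian class, even two states can fail to give uniqueness. Bramson and Kalikow \cite{BK} construct a stationary $\pm1$-valued process $\{S_k\}$ with nonzero mean, whose conditional law given the past is positive, continuous, and symmetric under a global change of sign. By this symmetry, $X_k=S_kS_{k+1}$ also has a positive continuous conditional law given its own past. Both $S$ and $-S$ solve $S_{k+1}=X_kS_k$. They give different invariant measures for the chain $(X_{(-\infty,k]},S_k)$, although every point is accessible. This is a variant of the example in \cite[Section 1.2.2]{Hairer}. It shows that the general criterion \cite[Theorem 3.8]{Yuksel} needs a further hypothesis. We have not used that criterion.
\end{remark}

\section{Conclusion}

For Gaussian sources with polynomially decaying covariance, accessibility implies ergodicity throughout $\Q_q$ exactly when the spectrum is not $q$-thin. This gives the critical exponent (\ref{etaq}), which becomes positive when the recovery exponent $q$ exceeds $2$. We do not know whether the decay assumption in Theorem \ref{thm:unique} can be dropped for recursions whose trajectories cannot be merged.

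\appendix

\section{Background on Gaussian measures and spectral measures}

We use two standard facts from \cite{Bogachev}. If $Z$ is in the closed linear span of the $X_k$, $g_k=E[ZX_k]$, and $\phi\ge0$ is measurable, then
\begin{equation}\label{CM}
E\phi(X)=E\big[\phi(X+g)\exp(-Z-\tfrac12EZ^2)\big].
\end{equation}
If $W$ is an $L$-Lipschitz function of a Gaussian vector with covariance matrix $\Sigma$, then for $t>0$
\begin{equation}\label{conc}
P(W\le EW-t)\le\exp\big(-t^2/(2L^2\|\Sigma\|)\big).
\end{equation}
The next result is the pointwise convergence theorem for symmetric diffusion semigroups, applied to the Ornstein--Uhlenbeck semigroup of $\pi$.

\begin{theorem}[{\cite[Chapter III, Maximal Theorem]{Stein}}]\label{stein}
Let $\phi$ be bounded and measurable, and let $Y\sim\pi$. For $\pi$-almost every $x$, $E\phi(\sqrt{1-t^2}\,x+tY)\to\phi(x)$ as $t\downarrow0$ through the rationals.
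\end{theorem}

The last lemma uses a standard random Cantor construction; compare \cite{LP}.

\begin{lemma}\label{salem}
For a dense set of $d\in(0,1)$, there is a symmetric probability measure $\mu$ on $\T$ that satisfies (\ref{lower}) on its support, and has Fourier coefficients $O(|k|^{-\eta})$ for every $\eta<d/2$.
\end{lemma}

\begin{proof}
Take $d$ such that $D^d$ is an integer for some integer $D\ge2$. Start with $[0,1]$. At each stage, divide every retained interval into $D$ equal parts and keep $D^d$ of them, chosen uniformly and independently for different intervals. Let $\nu_j$ be normalized Lebesgue measure on the intervals of stage $j$, and let $\nu$ be the weak limit, viewed on $\R/\Z$. Every retained closed interval of length $D^{-j}$ has $\nu$-mass at least $D^{-jd}$. This gives (\ref{lower}) for $\nu$.

Let $k\ne0$. Given stage $j$, the difference $\hat\nu_{j+1}(k)-\hat\nu_j(k)$ is a sum of $D^{jd}$ independent centred terms, each bounded by $2D^{-jd}\min\{1,D^{j+1}/|k|\}$. By Hoeffding's inequality and a union bound, for large $C$ there is a realization with
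\[
|\hat\nu_{j+1}(k)-\hat\nu_j(k)|\le CD^{-jd/2}\min\{1,D^{j+1}/|k|\}\sqrt{\log((j+2)(|k|+1))}
\]
for all $j\ge0$ and $k\ne0$. Since $\hat\nu_0(k)=0$, summing over $j$ gives $\hat\nu(k)=O(|k|^{-d/2}\sqrt{\log|k|})$. Let $\mu$ be the average of $\nu$ and its reflection.
\end{proof}

\end{document}
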